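\documentclass[aps,pra,amsmath,amssymb]{revtex4}
\newcommand{\Tr}{\operatorname{tr}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kk}{\overline{k^2}}
\begin{document}

\title{Nonlocality without entanglement in the estimation of one parameter
of a qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Gill-Massar bound for $N$ copies of a mixed state holds for local
measurements with classical communication, and also for the larger class of
nonentangled measurements. For qubits the two classes perform equally well
to leading order. We show that the number of copies separating them can
nevertheless be unbounded. We consider smooth one-parameter families of
mixed qubit states, and count the copies lost with respect to the quantum
Fisher information, averaged over a smooth prior. Every local protocol,
however often it returns to each copy, loses at least $(\kk-o(1))\ln N$
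copies, where $\kk$ is the mean square curvature of the family. Suppose that
the symmetric logarithmic derivative, suitably rescaled, has a negative
definite derivative. Then this bound is attained, whereas the best
nonentangled measurement loses only $2\kk+o(1)$ copies. For the proportion
of $|0\rangle$ and $|+\rangle$ in a mixture the two losses are asymptotically
$\ln N$ and $2$. The gap also appears in the mean quadratic error. Some
condition of this kind is needed: in phase estimation with mixed qubits, even
nonentangled measurements lose at least of order $\ln N$ copies.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a real parameter $\theta$ is to be estimated from $N$ copies of
a state $\rho_\theta$. The Fisher information of any measurement $M$ obeys
$I^N(M,\theta)\le NH(\theta)$, where $H$ is Helstrom's quantum information.
At a given $\theta$, equality is reached by measuring the symmetric
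logarithmic derivative (s.l.d.) $L_\theta$ on each copy \cite{BC}. The
eigenvectors of $L_\theta$ usually depend on $\theta$, so the right basis has
to be learned from the data. Adaptive schemes learn it at a cost of $o(N)$
copies \cite{BNG,GM,Fujiwara}.

Gill and Massar \cite{GM} distinguish two classes of measurements on an
ensemble. A {\em local\/} measurement consists of operations on single
copies, each chosen in the light of the earlier outcomes. The same copy may be
probed many times. A {\em nonentangled\/} measurement is any POVM whose
elements are sums of positive product operators. (The first class is called
separable in \cite{GM}. The current names of the two classes are LOCC and
SEP.) The second class is strictly larger, a fact known as nonlocality
without entanglement \cite{Bennett}. Yet the inequality
$\Tr H^{-1}I^N\le N(d-1)$ is proved in \cite{GM} for the larger class, and
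for qubits it is attained asymptotically within the smaller one. The same
happens for the mean fidelity of qubit estimation \cite{Bagan}.

We ask whether the distinction between the two classes has any consequence
for large ensembles. To see one we must look beyond the leading order. We
therefore study the {\em deficiency\/}
\begin{equation}
\Lambda(M,\theta)=N-\frac{I^N(M,\theta)}{H(\theta)},
\label{def}
\end{equation}
the number of copies whose information is lost. One measurement has to serve
for all $\theta$, so we average (\ref{def}) over a smooth prior. For a smooth
curve of mixed qubit states the answer involves a curvature $k(\theta)$, with
prior mean square $\kk$. It also involves the {\em blind states\/}, by which
we mean the density matrices in which $L_\theta$ and $dL_\theta/d\theta$ both
have mean zero.

\begin{itemize}
\item Every local measurement loses at least $(\kk-o(1))\ln N$ copies. This
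is sharp on short arcs, and on any curve without blind states.

\item If there are no blind states, the best nonentangled measurement loses
$2\kk+o(1)$ copies.

\item If there is an invertible blind state at a point where the prior is
positive, every nonentangled measurement loses at least $c\ln N$ copies, for
some $c>0$.
\end{itemize}

The simplest example is a source which emits one of two distinct known pure
states, in unknown proportions bounded away from $0$ and $1$:
\begin{equation}
\rho_\theta=\theta\,|\psi_+\rangle\langle\psi_+|
+(1-\theta)\,|\psi_-\rangle\langle\psi_-| .
\label{mixture}
\end{equation}
This model has no blind states, and $k^2=F/(1-F)$ with
$F=|\langle\psi_+|\psi_-\rangle|^2$. For the states $|0\rangle$ and
$|+\rangle$ we have $k=1$. The best local measurement then loses
$(1+o(1))\ln N$ copies, and the best nonentangled measurement loses $2+o(1)$.

The logarithm has a simple heuristic explanation. If the copies are measured
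one after another, the basis used for the $n$th is wrong by an angle of order
$n^{-1/2}$. This costs $k^2/n$ copies, and the harmonic series diverges. Our
lower bound shows that nothing is gained by probing the copies weakly and
coming back to them later. The outcomes of a nonentangled measurement,
however, need not be produced in any order. In the measurement we construct,
an outcome contains an efficient estimate $T$, together with results for all
the copies but at most one {\em in the eigenbasis of $L_T$}. These copies are
thus measured in the basis one would choose with hindsight.

Logarithmic costs of adaptation are known in classical adaptive design
\cite{LaiRobbins} and in adaptive dyne measurements of an optical phase
\cite{WisemanKillip}. The cost of learning the basis has recently been
bounded for sequential tests made one copy at a time \cite{Price}. We know
of no earlier bound of this type for local estimation protocols with
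arbitrary returns to the copies, and of no earlier proof that measurements
with product elements can avoid the cost.

We begin with the classical results that will be needed.

\section{Classical results}\label{classical}

Comparing efficient procedures by the number of observations they lose is an
idea of Hodges and Lehmann \cite{HL}. Efron \cite{Efron} showed that the
number lost by reducing a sample to its maximum likelihood estimate is the
square of a curvature. Our definitions are modelled on theirs. In the proofs
we use the following three facts.

\begin{enumerate}
\item Let $\theta$ be uniform on an interval $J$ of length $\delta$, and let
the data have law $P_\theta$. Suppose that some estimator has average mean
quadratic error $v$. Then every law $Q$ that does not depend on $\theta$
satisfies
\begin{equation}
\frac1\delta\int_J D(P_\theta\|Q)\,d\theta\ \ge\
\frac12\ln\frac{\delta^2}{2\pi e\,v},
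\label{redundancy}
\end{equation}
where $D$ is the relative entropy. Indeed the left side is at least the
mutual information between $\theta$ and the data, and the normal law has the
largest entropy for a given second moment. The use of such bounds to limit
sequential prediction goes back to Rissanen \cite{Rissanen}.

\item Chung's lemma \cite{Chung}: let $x_n\ge0$ satisfy
$x_{n+1}\le(1-a/n)x_n+b\,n^{-1-r}$ for all large $n$, where $a>r>0$. Then
$\limsup n^r x_n\le b/(a-r)$.

\item The van Trees inequality \cite{GillLevit}: let the prior density
$\lambda$ be the square of a smooth function of compact support, and let $H$
be smooth and positive. Any estimator based on data with Fisher information
$I$ satisfies
\begin{equation}
\int\lambda H\,\Ex_\theta(\hat\theta-\theta)^2\,d\theta\ \ge\
\Big(\int\lambda\,\frac IH\,d\theta+\alpha\Big)^{-1},
\label{vantrees}
\end{equation}
where $\alpha=\int\dot\lambda^2/(\lambda H)\,d\theta$ is finite.
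\end{enumerate}

\section{The quantum problem}\label{quantum}

Throughout, $\Theta=[\theta_0,\theta_1]$ is a compact interval and
$\rho=\rho_\theta$ is a $C^\infty$ curve of {\em invertible\/} $d\times d$
density matrices with $\dot\rho\ne0$. A dot denotes differentiation with
respect to the parameter. The prior density $\lambda$ is the square of a
smooth function supported in the interior of $\Theta$.

For Hermitian matrices put
$\langle X,Y\rangle=\mathrm{Re}\,\Tr\rho XY$. The s.l.d.\ is defined by
$\dot\rho=(L\rho+\rho L)/2$, and $H=\langle L,L\rangle$. One has
$\Tr\rho L=0$ and $\Tr\rho\dot L=-H$. Let $K$ be the component of $\dot L$
orthogonal to $\one$ and $L$, and define
\begin{equation}
k^2=\frac{\langle K,K\rangle}{H^2},\qquad \kk=\int\lambda k^2\,d\theta .
\end{equation}
This is Efron's formula with the s.l.d.\ in place of the score. For a qubit,
$k$ vanishes identically exactly when the eigenbasis of $L$ is constant.

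A {\em blind state at $\theta$\/} is a density matrix $\sigma$ with
\begin{equation}
\Tr\sigma L_\theta=\Tr\sigma\dot L_\theta=0 .
\label{blind}
\end{equation}
The deficiency, the curvature and the blind states are unchanged by a
reparameterization.

There is no blind state at any point of $\Theta$ if and only if some smooth
$\gamma>0$ satisfies
\begin{equation}
\frac{d}{dt}\big(\gamma(t)L_t\big)<0\qquad\text{for all }t\in\Theta,
\label{monotone}
\end{equation}
in the sense of negative definite matrices. Clearly (\ref{monotone}) excludes
(\ref{blind}). Conversely, suppose that the compact convex set of pairs
$(\Tr\sigma L,\Tr\sigma\dot L)$ misses the origin. Then some real combination
of $L$ and $\dot L$ is negative definite. Taking $\sigma=\rho$ shows that the
coefficient of $\dot L$ is positive, so $\dot L+\mu L<0$ for some $\mu$. A
partition of unity makes $\mu$ a smooth function of $t$, and we take
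$\gamma=\exp\int\mu$.

Since $\Tr\rho_\theta L_\theta=0$, condition (\ref{monotone}) implies
\begin{equation}
(\theta-t)\,\Tr\rho_\theta L_t>0\qquad\text{for all }t\neq\theta
\text{ in }\Theta .
\label{root}
\end{equation}
This weaker condition also holds on every sufficiently short arc of any
model, because $\Tr\rho_\theta L_t=H(\theta)(\theta-t)+O((\theta-t)^2)$.

Here are two examples. After a rotation and an affine change of parameter,
the mixture (\ref{mixture}) becomes
$\rho=(\one+\theta\sigma_x+b\sigma_z)/2$, where $b^2=F$ and
$|\theta|<a=\sqrt{1-b^2}$. One finds
\begin{equation}
L=\frac{a^2\sigma_x+\theta(b\sigma_z-\one)}{a^2-\theta^2},\qquad
H=\frac{a^2}{a^2-\theta^2},\qquad
K=\frac{b(\sigma_z-b\one)}{a^2-\theta^2}.
\end{equation}
Thus $k^2=b^2/a^2$, and (\ref{monotone}) holds with $\gamma(t)=a^2-t^2$. In
the phase model $\rho=(\one+r\cos\theta\,\sigma_x+r\sin\theta\,\sigma_y)/2$,
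with $0<r<1$, one has $L=r(\cos\theta\,\sigma_y-\sin\theta\,\sigma_x)$ and
$k^2=(1-r^2)/r^2$. Here $\one/2$ is blind at every point.

We now define the classes of measurements. A {\em product\/} measurement is a
POVM with a density $E_1(\omega)\otimes\dots\otimes E_N(\omega)$, where
$E_j\ge0$, with respect to some measure on the outcomes $\omega$. A
nonentangled measurement is a coarse graining of a product measurement.

A local protocol is a finite tree. At each node one copy is subjected to an
instrument, and the outcome selects the next node. Each node $h$ therefore
carries an operator $E_{h,1}\otimes\dots\otimes E_{h,N}$, which gives the
probability of reaching it. The root carries the identity. If copy $j$ is
probed at $h$, the children $h'$ of $h$ satisfy
\begin{equation}
\sum_{h'}E_{h',j}=E_{h,j},\qquad E_{h',i}=E_{h,i}\quad(i\ne j).
\label{tree}
\end{equation}
The leaves form a product measurement. No bound is placed on the size of the
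tree.

Let $\Lambda_N^{\rm loc}$ and $\Lambda_N^{\rm ne}$ be the infima of
$\int\lambda\,\Lambda(M,\theta)\,d\theta$ over local and over nonentangled
measurements. Since $\rho$ is invertible, the Fisher information is
continuous in the POVM elements. Admitting limits of local protocols
therefore leaves $\Lambda_N^{\rm loc}$ unchanged. By Carath\'eodory's
theorem, requiring finitely many outcomes leaves $\Lambda_N^{\rm ne}$
unchanged. We have three questions.
\begin{enumerate}
\item How large must $\Lambda_N^{\rm loc}$ and $\Lambda_N^{\rm ne}$ be?
\item Which measurements attain these bounds?
\item Does the difference show in the mean quadratic error?
\end{enumerate}

\section{Results}

The assumptions of section \ref{quantum} are in force in all the theorems.
The first three are lower bounds.

\bigskip
\noindent{\bf Theorem I:} For $d=2$,
\begin{equation}
\liminf_{N\to\infty}\ \Lambda_N^{\rm loc}/\ln N\ \ge\ \kk .
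\end{equation}

\bigskip
\noindent{\bf Theorem II:} For $d=2$,
\begin{equation}
\liminf_{N\to\infty}\ \Lambda_N^{\rm ne}\ \ge\ 2\kk .
\end{equation}

\bigskip
\noindent{\bf Theorem III:} Let $d=2$, and suppose that there is an
invertible blind state at a point where $\lambda>0$. Then
$\liminf\Lambda_N^{\rm ne}/\ln N>0$.

\bigskip
The next two theorems provide measurements. These exist in every dimension
and do not depend on the prior.

\bigskip
\noindent{\bf Theorem IV:} Suppose that (\ref{root}) holds. Then there are
local measurements $M_N$, which probe each copy once, with
$\Lambda(M_N,\theta)\le(k(\theta)^2+o(1))\ln N$ uniformly on $\Theta$.

\bigskip
\noindent{\bf Theorem V:} Suppose that there is no blind state at any point
of $\Theta$. Then there are nonentangled measurements $M_N$ for which
$\Lambda(M_N,\theta)$ is bounded uniformly in $N$ and $\theta$. For $d=2$ they
can be chosen so that $\limsup\Lambda(M_N,\theta)\le2k(\theta)^2$ at every
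interior point.

\bigskip
Finally, let $R_N^{\rm loc}$ and $R_N^{\rm ne}$ be the infima of the mean cost
$\int\lambda H\,\Ex_\theta(\hat\theta-\theta)^2d\theta$, taken over all
estimators and all measurements of the given class.

\bigskip
\noindent{\bf Theorem VI (nonlocality without entanglement):} Let $d=2$, and
suppose that there is no blind state at any point of $\Theta$. Then
\begin{align}
\Lambda_N^{\rm loc}&=(\kk+o(1))\ln N, &
\Lambda_N^{\rm ne}&=2\kk+o(1),\label{gap1}\\
R_N^{\rm loc}&=\frac1N+(\kk+o(1))\frac{\ln N}{N^2}, &
R_N^{\rm ne}&=\frac1N+O\Big(\frac1{N^2}\Big).\label{gap2}
\end{align}

\bigskip
The Bayesian bound of \cite{GM} has a remainder of order $N^{-2}$. For the
models of Theorem VI with $\kk>0$, it is thus accurate to that order for
nonentangled measurements, but not for local ones.

\section{Lower bounds on the deficiency}

In this section we prove Theorems I, II and III. From now on we choose the
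parameter so that $H=1$. The letters $C$ and $c$ denote positive constants,
which may change from line to line. Like the constants implied by $O(\cdot)$,
they do not depend on $N$, $\theta$ or the measurement. We write
$\|\cdot\|_q$ for the $L^q$ norm under the law $P_\theta$ of the outcome.

\subsection{Preliminary results}

Refining a measurement cannot decrease its information, so it suffices to
treat product measurements. Outcomes whose operator is zero are discarded.
In this subsection $d$ is arbitrary.

For a nonzero $E\ge0$ and a Hermitian $X$, put $[X]_E=\Tr XE/\Tr\rho E$.
Since $\rho$ is invertible, $|[X]_E|\le C\|X\|$. Define
\begin{equation}
s(E,\theta)=[\dot\rho]_E,\qquad
\ell(E,\theta)=[L\rho L]_E-s^2=\min_{z\in\mathbb R}\,[(L-z)\rho(L-z)]_E\ \ge0 .
\label{ell}
\end{equation}
These functions and their derivatives in $\theta$ are bounded uniformly in
$E$. A subscript $j$ will mean evaluation at the factor $E_j$ of the outcome.
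The score of the outcome is $S(\theta)=\sum_js_j$.

Completeness of the POVM gives, for any Hermitian $X_1,\dots,X_N$,
\begin{equation}
\Ex_\theta\prod_j[X_j]_j=\prod_j\Tr X_j .
\label{product}
\end{equation}
As observed in \cite{GM}, it follows that the $s_j$ have mean zero and are
uncorrelated. Also $\Ex_\theta[L\rho L]_j=1$. Hence
\begin{equation}
I^N=\Ex_\theta\sum_js_j^2,\qquad \Lambda=\Ex_\theta\sum_j\ell_j .
\label{additive}
\end{equation}

We also need a law of large numbers. If $\Tr X=0$, then (\ref{product}) gives
$\Ex_\theta\prod_j(1+z[X]_j)=1$. For small real $z$ this implies
$\Ex_\theta\exp(z\sum_j[X]_j)\le\exp(CNz^2)$. Take $z=\pm c/\sqrt N$, and
treat a general $X$ by subtracting $(\Tr X)\rho$. We obtain
\begin{equation}
\Big\|\sum_j[X]_j-N\Tr X\Big\|_q\le C_q\|X\|\sqrt N\qquad(1\le q<\infty).
\label{lln}
\end{equation}

\subsection{Spin 1/2 particles}

For the rest of this section $d=2$. Complete $\one$ and $B_1=L$ to a basis
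$\one,B_1,B_2,B_3$ of the Hermitian matrices which is orthonormal for
$\langle\cdot,\cdot\rangle$ and smooth in $\theta$. Expand
\begin{equation}
\frac{E}{\Tr\rho E}=\one+\sum_{i=1}^3y_iB_i,\qquad y=(s,w),\quad
w\in\mathbb R^2 .
\label{expand}
\end{equation}
Here $y_i=[(\rho B_i+B_i\rho)/2]_E$, and the matrix in brackets is traceless.
So the vectors $w_j$ also have mean zero and are uncorrelated.

In an eigenbasis of $L$, the relations $\Tr\rho L=0$ and $\Tr\rho L^2=1$ show
that the eigenvalues are $\sqrt{\rho_{22}/\rho_{11}}$ and
$-\sqrt{\rho_{11}/\rho_{22}}$. Therefore $L\rho L=\one-\rho$, and
\begin{equation}
s^2+\ell=\frac{\Tr E}{\Tr\rho E}-1\ \ge\ c .
\label{floor}
\end{equation}
By (\ref{expand}), $\Tr\rho E^2=(\Tr\rho E)^2(1+s^2+|w|^2)$. Since
$E^2=(\Tr E)E-(\det E)\one$, we find
\begin{equation}
\ell=|w|^2+\frac{\det E}{(\Tr\rho E)^2}.
\label{conservation}
\end{equation}
This is the Gill-Massar trade-off, written for a single outcome. Any
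information gained about the two directions normal to the curve is lost for
$\theta$.

Now differentiate (\ref{expand}) in $\theta$ with $E$ fixed. Put
$\Gamma_{im}=\langle B_i,\dot B_m\rangle$. Then
\begin{equation}
\dot y=-(\Gamma+s)\,y,\qquad\text{and in particular}\qquad
\dot w=-\kappa s-(\Gamma_\perp+s)\,w .
\label{ode}
\end{equation}
Here $\Gamma_\perp$ is the lower $2\times2$ block of $\Gamma$, and
$\kappa=(\Gamma_{21},\Gamma_{31})$ has length $k$. On a curved model, an
outcome with $s\ne0$ therefore cannot have $w=0$ on a whole interval.

\subsection{A small deficiency forces a large mutual information}

Fix $k_0>0$, on which the constants may now depend. Let $J$ be an interval of
sufficiently small length $\delta$ on which $k\ge k_0$, and let $\Lambda_J$ be
the mean of $\Lambda$ over $J$. We claim that for every product measurement
and every law $Q$,
\begin{equation}
\frac1\delta\int_JD(P_\theta\|Q)\,d\theta\ \ge\
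\frac12\ln\frac{N\delta^2}{C\Lambda_J}.
\label{mutual}
\end{equation}

The idea is to estimate $\theta$ from the measurement axes. Let
${\bf w}(t)\in\mathbb R^{2N}$ and ${\bf s}(t)\in\mathbb R^N$ collect the
$w(E_j,t)$ and the $s(E_j,t)$. Let $\hat\theta$ be the smallest minimizer of
$|{\bf w}(t)|$ on $J$. For $t,\theta\in J$, equation (\ref{ode}) gives
$|y(t)-y(\theta)|\le C\delta|y(\theta)|$, and so
\[
\dot w(t)=-\kappa(\theta)s(\theta)+O\big(\delta|s(\theta)|+|w(\theta)|\big).
\]
Integrating from $\theta$ to $\hat\theta$, we get
\[
(k_0-C\delta)\,|\hat\theta-\theta|\,|{\bf s}(\theta)|
\le|{\bf w}(\hat\theta)-{\bf w}(\theta)|+C\delta|{\bf w}(\theta)|
\le C|{\bf w}(\theta)| .
\]
By (\ref{floor}) and (\ref{conservation}) it follows that
\[
cN(\hat\theta-\theta)^2\le(\hat\theta-\theta)^2\sum_j(s_j^2+\ell_j)
\le C\sum_j\ell_j .
\]
Thus $\Ex_\theta(\hat\theta-\theta)^2\le C\Lambda/N$, and (\ref{redundancy})
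gives (\ref{mutual}).

\subsection{Local measurements}

We now prove Theorem I. Keep $J$ as above. For a given local protocol we
shall construct a law $Q$ on the leaves such that
\begin{equation}
2k(\theta)^2D(P_\theta\|Q)\le(1+C\delta)\,\Lambda(M,\theta)
\qquad\text{for all }\theta\in J .
\label{predict}
\end{equation}

Consider a node $h$. Let $E$ be the factor belonging to the copy probed there,
and $E'$ the corresponding factor at a child. The transition probability is
$\pi_t=\Tr\rho_tE'/\Tr\rho_tE$. Put $\Delta y(t)=y(E',t)-y(E,t)$, and let $y$
and $w$ without a $\Delta$ refer to $E$. Since $d\ln\pi_t/dt=\Delta s(t)$ is
bounded, the $\pi_t$ with $t\in J$ agree up to factors $1+O(\delta)$. Let
$\|\cdot\|$ be the $L^2$ norm over the children for the transition
probabilities at the left end of $J$.

Choose $t_h\in J$ to minimize $\|\Delta w(t)\|$. This is the parameter value
for which the step is best suited, and it does not depend on $\theta$. We
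define $Q$ by using the transition probabilities $\pi_{t_h}$ at each node $h$.

Subtracting the equations (\ref{ode}) for $E'$ and $E$ gives
\[
\Delta\dot y=-\big(\Gamma+s(E',t)\big)\Delta y-y\,\Delta s .
\]
Hence $|\Delta y(t)-\Delta y(\theta)|\le C\delta|\Delta y(\theta)|$ on $J$, and
$\Delta\dot w=-(\kappa+w)\Delta s+O(|\Delta w|)$. From here on, quantities
without an argument are evaluated at $\theta$. For every $t\in J$ we obtain
\begin{equation}
\|\Delta\dot w(t)+\kappa\,\Delta s\|\le\eta,\qquad
\eta=(|w|+C\delta)\|\Delta s\|+C\|\Delta w\| .
\label{straight}
\end{equation}

Let $v=\Delta\dot w(t_h)$. By (\ref{straight}), $\Delta w$ is within
$2\eta|\theta-t_h|$ of $\Delta w(t_h)+(\theta-t_h)v$. By the minimality of
$t_h$, the two terms of this sum have a nonnegative inner product, also when
$t_h$ is an endpoint of $J$. Moreover $\|v\|\ge k\|\Delta s\|-\eta$. Therefore
$\|\Delta w\|\ge|\theta-t_h|\,(k\|\Delta s\|-3\eta)$, which gives
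\begin{equation}
(k-C\delta)\,|\theta-t_h|\,\|\Delta s\|
\le(1+C\delta)\|\Delta w\|+3\delta|w|\,\|\Delta s\| .
\label{angle}
\end{equation}

The log likelihood ratio of the step is
$U=\ln(\pi_\theta/\pi_{t_h})=\int_{t_h}^\theta\Delta s(t)\,dt$. It satisfies
$|U|\le C\delta$ and
\[
\|U\|\le|\theta-t_h|\big((1+C\delta)\|\Delta s\|+C\delta\|\Delta w\|\big).
\]
With (\ref{angle}) this yields
$k\|U\|\le(1+C\delta)\|\Delta w\|+C\delta|w|\,\|\Delta s\|$. Now
$D(\pi_\theta\|\pi_{t_h})$ is the mean of $U+e^{-U}-1$ under $\pi_\theta$, so
it is at most $(1+C\delta)\|U\|^2/2$. Using
$(a+\delta b)^2\le(1+\delta)(a^2+\delta b^2)$, we conclude that
\begin{equation}
2k^2D(\pi_\theta\|\pi_{t_h})\le(1+C\delta)\,\Ex_\theta\big(|\Delta w|^2\,|\,h\big)
+C\delta\,|w|^2\,\Ex_\theta\big((\Delta s)^2\,|\,h\big).
\label{step}
\end{equation}

It remains to sum over the steps. Fix a copy $j$, and let
$(s^{(m)},w^{(m)})$ be the value of $y(E_{h,j},\theta)$ after $m$ steps. By
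(\ref{tree}) this is a bounded martingale under $P_\theta$, which starts at
$0$ and ends at $(s_j,w_j)$. Hence
\[
\Ex_\theta\sum_m|w^{(m+1)}-w^{(m)}|^2=\Ex_\theta|w_j|^2 .
\]
For the second term of (\ref{step}), put $Z_m=\max_{i\le m}|w^{(i)}|^2$. Then
\[
\sum_m|w^{(m)}|^2\,(s^{(m+1)}-s^{(m)})^2
\le\sum_{i\ge1}(Z_i-Z_{i-1})\sum_{m\ge i}(s^{(m+1)}-s^{(m)})^2 .
\]
Given the first $i$ steps, the inner sum has mean at most $\sup s^2\le C$. So
the whole expression has mean at most $C\,\Ex_\theta\max_mZ_m$. By Doob's
inequality this is at most $4C\,\Ex_\theta|w_j|^2$. Finally
$\sum_j\Ex_\theta|w_j|^2\le\Lambda$, by (\ref{additive}) and
(\ref{conservation}). The chain rule for relative entropy now gives
(\ref{predict}).

Let $k_J=\min_Jk$. Together, (\ref{mutual}) and (\ref{predict}) give
\[
(1+C\delta)\,\Lambda_J\ge k_J^2\,\ln\frac{N\delta^2}{C\Lambda_J}.
\]
Either $\Lambda_J\ge k_J^2\ln N$, or the right side is at least
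$k_J^2\ln N-O(\ln\ln N)$. So for fixed $J$ we have
$\Lambda_J\ge(k_J^2/(1+C\delta)-o(1))\ln N$, uniformly over all protocols.
Cut $\Theta$ into intervals of length $\delta$, keep those on which
$k\ge k_0$, and bound $\lambda$ on each by its minimum. The other intervals
can be dropped because $\Lambda\ge0$. Letting $N\to\infty$, then $\delta\to0$,
and then $k_0\to0$ proves Theorem I.

\subsection{Nonentangled measurements}

To prove Theorem II we correlate $\sum_jw_j$ with the second derivative of the
likelihood $p$ of the outcome. Write $S_m=\sum_js_j^m$, so that $S_1=S$ and
\[
\ddot p/p=S^2-S_2+\sum_j[\ddot\rho]_j .
\]
By (\ref{product}), the fourth elementary symmetric polynomial in the $s_j$
has mean zero. By Newton's identities, $24$ times this polynomial equals
$S^4-6S^2S_2+3S_2^2+8SS_3-6S_4$. Since $S_3$ and $S_4$ are $O(N)$, it follows
that
\[
\Ex_\theta(S^2-S_2)^2=4\,\Ex_\theta S^2S_2-2\,\Ex_\theta S_2^2+O(N^{3/2}).
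\]
We have $S_2\le\sum_j[L\rho L]_j$, so (\ref{lln}) gives
$\Ex_\theta S^2S_2\le NI^N+O(N^{3/2})$. Also $\Ex_\theta S_2^2\ge(I^N)^2$, and
$4NI^N-2(I^N)^2\le2N^2$. Applying (\ref{lln}) to $\ddot\rho$ as well, we get
\begin{equation}
\|\ddot p/p\|_2\le\sqrt2\,N+O(\sqrt N).
\label{second}
\end{equation}

It is enough to consider a sequence of measurements along which
$\int\lambda\Lambda\,d\theta$ is bounded. Let $\psi$ be smooth, with
$0\le\psi\le\lambda$ and with compact support in $\{\lambda>0\}$. The integral
of $\Lambda$ over this support is then bounded too. Put
$G=\psi\,\kappa\cdot\sum_jw_j$. Two integrations by parts for each outcome give
\begin{equation}
\int\Ex_\theta\big(G\,\ddot p/p\big)\,d\theta=\int\Ex_\theta\ddot G\,d\theta .
\label{parts}
\end{equation}

By (\ref{ode}), $\dot w=-\kappa s+O(|w|)$ and
$\dot s=-\Gamma_{11}s-s^2+O(|w|)$. Differentiating (\ref{ode}) once more,
\[
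\ddot w=2\kappa s^2+(\Gamma_{11}\kappa+\Gamma_\perp\kappa-\dot\kappa)\,s+O(|w|).
\]
Now $\Ex_\theta s_j=0$, $\Ex_\theta S_2=N-\Lambda$ and
$\Ex_\theta\sum_j|w_j|\le\sqrt{N\Lambda}$. So the right side of (\ref{parts})
is $2N\int\psi k^2d\theta+o(N)$.

Since the $w_j$ are uncorrelated, $\|G\|_2\le\psi k\sqrt\Lambda$. By
(\ref{second}), the left side of (\ref{parts}) is at most
\[
(\sqrt2+o(1))\,N\Big(\int\psi k^2d\theta\Big)^{1/2}
\Big(\int\psi\Lambda\,d\theta\Big)^{1/2}.
\]
Hence $\liminf\int\lambda\Lambda\,d\theta\ge2\int\psi k^2d\theta$. Letting
$\psi$ increase to $\lambda$ proves Theorem II.

\subsection{Models with a blind state}

We turn to Theorem III. At a point with a blind state, the matrices
$\one,L,\dot L$ are linearly independent. Otherwise $\dot L+\one$ would be a
multiple of $L$, contrary to (\ref{blind}). So $k>0$ there, and the linear
equations (\ref{blind}) and $\Tr\sigma=1$ can be solved continuously at nearby
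points. We obtain an interval on which $k\ge c$ and $\lambda\ge c$, and on
which each $t$ has a blind state $\sigma_t\ge c\one$.

Cut this interval into equal cells $J$ whose length $\delta$ is of order
$N^{-1/4}$. In a given cell pick a point $t$, and let $Q$ be the law of the
outcome in the state $\sigma_t^{\otimes N}$. For $\theta\in J$, equation
(\ref{blind}) gives $\Tr\sigma_tL_\theta=O(\delta^2)$. By (\ref{expand}), the
variables $z_j=[\sigma_t]_j-1$ therefore satisfy $|z_j|\le C(\delta^2+|w_j|)$.
They have mean zero, and $1+z_j\ge c$. Hence
\[
D(P_\theta\|Q)=-\Ex_\theta\sum_j\ln(1+z_j)\le C\,\Ex_\theta\sum_jz_j^2
\le C(1+\Lambda).
\]
Comparison with (\ref{mutual}) gives
$C(1+\Lambda_J)\ge\frac14\ln N-\frac12\ln(C\Lambda_J)$. Thus
$\Lambda_J\ge c\ln N$ in every cell when $N$ is large, which proves
Theorem III.

\section{Attaining the bounds}

In this section $d$ is arbitrary unless otherwise stated. We first bound the
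cost of using a slightly wrong basis. Let $P$ be a projector with $L_tP=lP$,
and put $u=t-\theta$ and $\beta=\langle\dot L,L\rangle$. From
$\dot L=-\one+\beta L+K$ we get
\[
L_\theta=(1-\beta u)L_t+u\one-uK+O(u^2).
\]
With $z=(1-\beta u)l+u$ this gives $(L_\theta-z)P=(-uK+O(u^2))P$. So by
(\ref{ell}),
\begin{equation}
\ell(P,\theta)\le u^2\,[K\rho K]_P+C|u|^3 .
\label{misaligned}
\end{equation}
Note that $\Tr K\rho K=k^2$.

\subsection{A local measurement}\label{RM}

To prove Theorem IV we use a Robbins-Monro recursion, as in classical
adaptive design \cite{LaiRobbins}. Start from any $t_1\in\Theta$. Measure
$L_{t_n}$ on copy $n$, call the result $l_n$, and let $t_{n+1}$ be the point
of $\Theta$ nearest to $t_n+l_n/n$.

Put $u_n=t_n-\theta$, so that $|u_{n+1}|\le|u_n+l_n/n|$. The $l_n$ are bounded.
Given the past, $l_n$ has mean $m_n=\Tr\rho_\theta L_{t_n}=-u_n+O(u_n^2)$ and
second moment $1+O(|u_n|)$. By (\ref{root}) and compactness,
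$u_nm_n\le-c_1u_n^2$ for some $c_1\in(0,1]$. The moments
$x_n^{(q)}=\sup_\theta\Ex_\theta u_n^{2q}$ therefore obey, for large $n$,
\begin{equation}
x_{n+1}^{(q)}\le\Big(1-\frac{2qc_1}n\Big)x_n^{(q)}
+C_q\big(n^{-2}x_n^{(q-1)}+n^{-2q}\big).
\label{recursion}
\end{equation}
Chung's lemma and induction on $q$ give $x_n^{(q)}=O(n^{-qc_1})$. In
particular $P_\theta(|u_n|>\epsilon)=O(n^{-3})$ for each $\epsilon>0$.

On the event $|u_n|\le\epsilon$ we may replace $c_1$ by $1-C\epsilon$. The
other event contributes $O(n^{-4})$ to the recursion. For $q=1$ this gives
\[
x_{n+1}^{(1)}\le\Big(1-\frac{2-C\epsilon}n\Big)x_n^{(1)}
+\frac{1+C\epsilon}{n^2}
\]
for large $n$. As $\epsilon$ is arbitrary, $\limsup nx_n^{(1)}\le1$. The same
replacement in (\ref{recursion}) for $q=2$ then gives $x_n^{(2)}=O(n^{-2})$.
By (\ref{additive}) and (\ref{misaligned}),
\[
\Lambda\le\sum_{n\le N}\big(k^2\,\Ex_\theta u_n^2+C\,\Ex_\theta|u_n|^3\big)
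\le(k^2+o(1))\ln N
\]
uniformly in $\theta$. This proves Theorem IV.

\subsection{A nonentangled measurement}\label{hindsight}

We now construct the measurement of Theorem V. In classical statistics, the
root $T$ of a decreasing estimating function exceeds $t$ exactly when the
function is positive at $t$ \cite{Huber}. We turn a smoothed form of this
relation into the definition of a POVM.

By (\ref{monotone}), the matrices $A_t=\gamma(t)L_t$ satisfy
$\dot A_t\le-c\one$. Let $A_t^{(j)}$ denote $A_t$ acting on copy $j$, and put
\begin{equation}
f(z)=\frac1{1+e^{-z}},\qquad \varepsilon=N^{-1/4},\qquad
\Pi_t=f\Big(\varepsilon\sum_{j=1}^NA_t^{(j)}\Big).
\end{equation}
Then
\begin{equation}
(\one-\Pi_{\theta_0})+\int_{\theta_0}^{\theta_1}(-\dot\Pi_t)\,dt
+\Pi_{\theta_1}=\one .
\label{povm}
\end{equation}
We claim that for large $N$ every term is a sum of positive product
operators. This is clear for the two end terms, which are positive and
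diagonal in product bases.

For the middle term, let $P_x$ be rank one eigenprojectors of $A_t$, chosen
measurably in $t$, with eigenvalues $a_x$. We use the Daleckii-Krein formula
\cite{Bhatia}. It states that, in an eigenbasis of a Hermitian matrix $X_t$,
the entries of $df(X_t)/dt$ are those of $\dot X_t$ multiplied by the divided
differences $f^{[1]}$ of $f$ at the corresponding pairs of eigenvalues. Each
$\dot A_t^{(j)}$ is diagonal in all the copies except copy $j$. Therefore
\begin{equation}
-\dot\Pi_t=\sum_{j=1}^N\ \sum_{(x_i)_{i\ne j}}
P_{x_1}\otimes\dots\otimes
Y\Big(t,\ \varepsilon\sum_{i\ne j}a_{x_i}\Big)\otimes\dots\otimes P_{x_N},
\label{decomposition}
\end{equation}
where $Y$ stands in position $j$ and has entries
\[
Y(t,z)_{xx'}=-\varepsilon\,(\dot A_t)_{xx'}\,
f^{[1]}(z+\varepsilon a_x,\ z+\varepsilon a_{x'}).
\]
Because $|f''|\le f'$, the divided difference is $f'(z)(1+O(\varepsilon))$
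uniformly in $z\in\mathbb R$. Hence
\begin{equation}
Y(t,z)=\varepsilon f'(z)\big(-\dot A_t+O(\varepsilon)\big).
\label{Y}
\end{equation}
Once $N$ is large, this is positive definite for all $t$ and $z$. That proves
the claim. For the finitely many remaining $N$ any nonentangled measurement
will do, since $\Lambda\le N$.

Let $M_N$ be the product measurement whose outcomes are the individual product
terms in (\ref{povm}) and (\ref{decomposition}). Let $T$ be the value of $t$
in the outcome, with $T=\theta_0$ or $T=\theta_1$ for the end terms. All the
factors of the outcome, with at most one exception, are proportional to
eigenprojectors of $L_T$.

For $d=2$ we refine the exceptional factor. The matrix $L_t$ is indefinite.
So $Y+\tau L_t\ge0$ exactly on an interval $[\tau_-,\tau_+]$ with
$\tau_-<0<\tau_+$, and the matrices $Y_\pm=Y+\tau_\pm L_t$ are singular. We
write $Y$ as a convex combination of $Y_+$ and $Y_-$, and treat the two terms
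as separate outcomes.

\subsection{Analysis of the deficiency}\label{analysis}

By (\ref{povm}), for $\theta_0\le t<\theta_1$,
\begin{equation}
P_\theta(T>t)=\Tr\rho_\theta^{\otimes N}\Pi_t
=\Pr\Big(\varepsilon\sum_{j=1}^N\xi_j>\zeta\Big).
\label{law}
\end{equation}
Here the $\xi_j$ are independent results of measuring $A_t$ in the state
$\rho_\theta$, and $\zeta$ is an independent variable with distribution
function $f$.

Let $u=T-\theta$, and take $t=\theta+v/\sqrt N$ with $v>0$. The $\xi_j$ are
bounded and have mean at most $-cv/\sqrt N$. Hoeffding's inequality and the
exponential tail of $\zeta$ give
\[
P_\theta(\sqrt N\,u>v)\le e^{-cv^2}+e^{-cv}.
\]
The other tail is treated in the same way. Thus
\begin{equation}
\|u\|_q\le C_q/\sqrt N\qquad(1\le q<\infty).
\label{moments}
\end{equation}
Since $\ell$ is bounded, (\ref{misaligned}) gives
\begin{equation}
\sum_j\ell_j\le C(1+Nu^2).
\label{total}
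\end{equation}
So $\Lambda\le C$, which is the first part of Theorem V.

Now let $d=2$, and let $\theta$ be an interior point. For fixed real $v$, the
$\xi_j$ have mean $-\gamma(\theta)v/\sqrt N+O(1/N)$, and their variance tends to
$\gamma(\theta)^2$. Also $\varepsilon\sqrt N\to\infty$. By (\ref{law}) and the
central limit theorem, $\sqrt Nu$ is asymptotically standard normal. By
(\ref{moments}), $N\Ex_\theta u^2\to1$. According to (\ref{misaligned}) and
(\ref{lln}), the eigenprojector factors contribute to $\Lambda$ at most
\[
\Ex_\theta\Big(u^2\sum_j[K\rho K]_j\Big)+CN\,\Ex_\theta|u|^3=k^2+o(1).
\]

For the exceptional factor, first evaluate everything at the parameter value
$t$. Adding a multiple of $L_t$ to $Y$ changes neither $\Tr\rho_tY$ nor
$w(Y,t)$. Furthermore $-\dot A_t/\gamma(t)$ equals $\one-K$ plus a multiple of
$L_t$. So (\ref{Y}) gives $w(Y_\pm,t)=-\kappa(t)+O(\varepsilon)$. Since
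$\det Y_\pm=0$, equation (\ref{conservation}) yields
\[
\ell(Y_\pm,\theta)=k(\theta)^2+O(\varepsilon+|t-\theta|).
\]
The exceptional factor thus contributes at most another $k^2+o(1)$. This
completes the proof of Theorem V.

\section{The mean quadratic error}

We finally prove Theorem VI. Recall that (\ref{monotone}) implies
(\ref{root}). So (\ref{gap1}) follows from Theorems I and IV, and from
Theorems II and V together with the reverse Fatou lemma.

By (\ref{vantrees}), applied in the original parameter, the mean cost of any
estimator is at least
\[
\frac1{N-\int\lambda\Lambda\,d\theta+\alpha}\ \ge\
\frac1N+\frac{\int\lambda\Lambda\,d\theta-\alpha}{N^2}.
\]
This gives the lower bounds in (\ref{gap2}). For the upper bounds it suffices
to show that each of our two measurements admits an estimator with mean cost
\begin{equation}
\frac1N+\frac{\int\lambda\Lambda\,d\theta+O(1)}{N^2}.
\label{cost}
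\end{equation}

Both measurements come with a preliminary estimate $T$ such that, uniformly in
$\theta$,
\begin{equation}
\|T-\theta\|_4=O(N^{-1/2}),\qquad \Big\|\sum_j\ell_j\Big\|_4=O(N^{1/2}).
\label{pilot}
\end{equation}
For the nonentangled measurement this follows from (\ref{moments}) and
(\ref{total}). For the local one take $T=t_{N+1}$, and use
$\ell_n\le Cu_n^2$ and $\|u_n^2\|_4\le C(x_n^{(2)})^{1/4}=O(n^{-1/2})$.

We keep the normalization $H=1$, and write the original parameter as
$\phi(\theta)$. The cost is then $(\hat\phi-\phi)^2/\dot\phi^2$. We use the
standard one-step estimator
\[
\hat\phi=\phi(T)+\dot\phi(T)\,S(T)/N .
\]
The derivative of the score is
\[
\dot S(\theta)=\sum_j\big([\ddot\rho]_j-s_j^2\big)
=\sum_j[\ddot\rho-L\rho L]_j+\sum_j\ell_j .
\]
By (\ref{lln}) and (\ref{pilot}), both $\|S\|_4$ and $\|\dot S+N\|_4$ are
$O(\sqrt N)$. Also $\dot S$ and $\ddot S$ are $O(N)$. With $u=T-\theta$,
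Taylor's formula gives
\[
\hat\phi-\phi=\dot\phi\,S/N+r,\qquad
|r|\le Cu^2+C|u|\,\big(|S|+|\dot S+N|\big)/N .
\]
Hence $\|r\|_2=O(1/N)$. In particular the bias
$b=\Ex_\theta\hat\phi-\phi=\Ex_\theta r$ is $O(1/N)$.

Differentiating the bias gives $\Ex_\theta(\hat\phi-\phi)S=\dot\phi+\dot b$.
Expanding $\Ex_\theta r^2$ and using $\Ex_\theta S^2=N-\Lambda$, we obtain the
identity
\[
\frac{\Ex_\theta(\hat\phi-\phi)^2}{\dot\phi^2}
=\frac1N+\frac{\Lambda}{N^2}+\frac{2\dot b}{N\dot\phi}
+\frac{\Ex_\theta r^2}{\dot\phi^2}.
\]
Integrate it against $\lambda$. After an integration by parts the third term
is $O(N^{-2})$, and so is the fourth. This proves (\ref{cost}), and with it
Theorem VI.

\section{Conclusions and Open Questions}

Local and nonentangled measurements obey the same Gill-Massar bound, but they
need not approach it at the same rate. On a curved one-parameter model of
mixed qubit states, a local protocol must learn its basis as it goes, and this
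costs a logarithmic number of copies. In the absence of blind states, a
nonentangled measurement reduces the cost to a constant. Both coefficients
are then known exactly, and both are fixed by the curvature.

Several questions remain. With an invertible blind state and under
(\ref{root}), the nonentangled deficiency of a qubit model has order $\ln N$,
but we have not found its coefficient. Nor have we found its order in the
borderline case, where blind states exist but all of them are pure. Our lower
bounds rest on the identity (\ref{conservation}), and are proved only for
$d=2$. In higher dimensions it may be useful to return to a copy, and the
coefficient in Theorem IV need not be optimal. Curved models with several
parameters are also open. Finally, when $\kk>0$ and $N$ is large, the qubit
measurement of Theorem V cannot be carried out locally. It would be
interesting to know how much shared entanglement it requires.

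\end{document}
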